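# Sharp Contamination Thresholds and Double Descent in Robust Bayesian Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprio, Papagiannouli, Chau and Mukherjee give one-sided bounds on the predictive envelopes of contaminated Bayesian random feature regression. They suggest that, under moderate contamination, these envelopes stay near the Gaussian predictive and keep its variance profile. We determine how much contamination such conclusions allow when each label is contaminated with probability $\eta$ by a bounded density. Let $\kappa$ be the limiting ratio of test error to posterior predictive variance, let $\kappa_+=\max(\kappa,1)$, and take $\eta=n^{-b}$. The pessimistic density bound is tight for $b>\kappa_+$, while the pessimistic density vanishes for $b<\kappa_+$. The exact generalized Bayes envelope merges with the Gaussian predictive for $b>\kappa_+/2$. For $b<\kappa_+/2$, its Imprecise Highest Density Region has length $n^{1/2-b/\kappa_++o(1)}$. For $\eta$ of order $n^{-1/2}$ we find the exact limit of the upper predictive variance. These results show that contamination creates double descent, although the baseline variance is monotone in the width. Finally, if contamination may depend on the weights and the test input, no procedure can learn the input-specific part of the prediction once $\eta\gg n^{-1/2}$.

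## 1 Introduction

Random feature (RF) regression is one of the few nonlinear models whose high-dimensional behavior is known exactly. When the sample size $n$, dimension $d$ and width $N$ grow proportionally, Mei and Montanari (2022) computed its test error, including the double descent peak at $N=n$. Baek, Berchuck and Mukherjee (2023) computed its posterior predictive variance and found that the two can differ greatly.

Caprio et al. (2026) added Huber contamination to the Bayesian RF model. They bound the lower predictive density from above by $(1-\eta)$ times the Gaussian predictive. They also bound from below the upper predictive variance and the length of the Imprecise Highest Density Region (IHDR). Reading these bounds as approximations, as they propose, requires inequalities in the opposite direction. We therefore ask:

*How much contamination can be allowed before the robust predictive stops resembling the Gaussian one, and what replaces it?*

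**Our approach: contaminating each label.** Caprio et al. interpret $\eta$ as the fraction of corrupted observations, and their experiments corrupt labels independently. Their formal credal set instead contaminates the joint law of the sample. We study the label-wise model. As in the proof of their Theorem 3, the contaminating densities are bounded and do not depend on the weights. We leave the prior uncontaminated. Relaxing these restrictions only widens the envelopes, so our lower bounds persist.

**Main results: calibration sets the threshold.** The critical contamination level is $n^{-\kappa_+}$ for pessimistic updating and $n^{-\kappa_+/2}$ for exact updating. The mechanism is as follows. At $\eta=n^{-b}$, about $n^{1-b/\kappa_+}$ labels can be explained away as contamination. Each moves the prediction by about $n^{-1/2}$, and the envelope adds these movements with the worst signs. Overconfidence, meaning $\kappa>1$, thus costs a power of $n$.

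**Consequences for double descent.** Corollary 8.1 of Caprio et al. transfers a peak of the baseline variance to their bounding functions. In our setting the baseline variance has no peak, but the exact upper variance does. At $\eta\asymp n^{-1/2}$, its inflation over the baseline involves the product of two classical double descent curves. With an empirical Bayes noise level, the critical exponent itself peaks at $N=n$.

**Earlier work.** Expanding a posterior over outlier sets goes back to Box and Tiao (1968), and detecting outliers by leave-one-out predictive densities is classical (Pettit, 1990). So are neighborhoods of radius $n^{-1/2}$ in fixed dimension (Rieder, 1994). Lavine (1991) and Owhadi, Scovel and Sullivan (2015) study the global sensitivity of posteriors to the likelihood.

Sums of signed influences are used to study worst-case deletion by Broderick, Giordano and Meager (2020); see also Rubinstein and Hopkins (2025) and Azar, Feldman and Nadler (2025). There the deletion budget is prescribed, whereas here the posterior determines it. Cui (2026) characterizes single-observation influences in proportional growth, and Werner (2026) simulates double descent on contaminated data. To our knowledge, the thresholds and the variance limit below are new.

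**Contributions.**

- We find when the pessimistic density bound is tight (Theorem 2).
- We reduce the exact predictive credal set to a leave-one-out formula (Theorem 3).
- We obtain matching upper and lower exponents for the IHDR and the upper variance, and an exact critical limit (Theorems 4 and 5).
- We show that contamination creates double descent (Corollary 6).
- We prove an $n^{-1/2}$ barrier for arbitrary procedures under targeted contamination (Theorem 7).

**Organization.** Section 2 sets up the model. Section 3 treats the predictive and the IHDR, Sections 4 and 5 the variance and double descent, and Section 6 arbitrary procedures. Section 7 concludes. All proofs are in the appendix.

## 2 Random Feature Model

Let the inputs $x_1,\dots,x_n$, the test input $\tilde x$ and the features $\theta_1,\dots,\theta_N$ be independent and uniform on $\mathbb S^{d-1}(\sqrt d)$. Assume $N/d\to\psi_1$ and $n/d\to\psi_2$, both in $(0,\infty)$. The responses are
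$$y_i=\langle\beta,x_i\rangle+\tau\xi_i,\qquad \|\beta\|=F>0,\quad \tau>0,$$
with independent standard normal $\xi_i$. The data are thus clean, and contamination will express the analyst's doubt about them.

The activation $\sigma$ is Lipschitz. For standard normal $g$, we assume that $\mu_0=\mathbb E\sigma(g)$, $\mu_1=\mathbb Eg\sigma(g)$ and $\mu_*^2=\operatorname{Var}\sigma(g)-\mu_1^2$ are nonzero. ReLU is an example. Put
$$z(x)=N^{-1/2}\big(\sigma(\langle\theta_j,x\rangle/\sqrt d)\big)_{j\le N}.$$
Let $X,\Theta,Z$ have rows $x_i$, $\theta_j$ and $z_i=z(x_i)$.

For fixed $\lambda>0$, the Gaussian working model is
$$a\sim\mathcal N(0,\rho\,\mathrm{Id}),\qquad y_i\mid a\sim\mathcal N(z_i^\top a,\nu^2),\qquad \rho=\nu^2/\lambda. \tag{1}$$
Its posterior mean gives the ridge predictor of Caprio et al., with our $\lambda$ equal to $n/d$ times theirs. The predictive at $\tilde x$ is $\ell_{\rm pred}=\mathcal N(\hat f,s^2)$, where
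$$G=(ZZ^\top+\lambda\,\mathrm{Id})^{-1},\qquad w=GZz(\tilde x),\qquad \hat f=w^\top y.$$
The value $\nu^2$ may be fixed, or it may be the empirical Bayes plug-in $\lambda y^\top Gy/n$ of Baek et al. In limiting formulas, $\nu^2$ denotes its limit.

We use the following known asymptotics. Let $v>0$ be the unique solution, with $\delta<\min(\psi_1,\psi_2)$, of
$$\lambda v=(\psi_2-\delta)\Big(1-\frac\delta{\psi_1}\Big),\qquad \omega=\frac{\mu_1^2v}{1+\mu_1^2v},\qquad \delta=\mu_*^2v+\omega. \tag{2}$$
Set $\Lambda=(\delta-\omega^2)(\psi_1-\delta)/(\psi_1-\omega^2)\in(0,\delta)$ and
$$\mathcal S^2=\frac{\nu^2\psi_2}{\psi_2-\delta},\qquad 1+\mathcal W=\frac{\psi_2}{\psi_2-\delta+\Lambda},$$
$$\mathcal R=(1+\mathcal W)\Big[\tau^2+F^2(1-\omega)\Big(1-\frac{\omega(\psi_1-\delta)}{\psi_1-\omega^2}\Big)\Big]. \tag{3}$$
Theorems 2 and 6 of Mei and Montanari (2022), after substituting $\chi=-\mu_*^2v$ in their formulas, give the $L^1$ limits
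$$\tau^2+\mathbb E_{\tilde x}(\hat f-\langle\beta,\tilde x\rangle)^2\to\mathcal R,\qquad \frac\lambda n y^\top Gy\to\Big(1-\frac\delta{\psi_2}\Big)\big(\tau^2+F^2(1-\omega)\big). \tag{4}$$
Averaging over $\xi$ and comparing two values of $\tau$ yields
$$\mathbb E_{\tilde x}\|w\|^2\to\mathcal W>0,\qquad \frac\lambda n\operatorname{tr}G\to1-\frac\delta{\psi_2}. \tag{5}$$
Lemma 8 below shows that $s^2\to\mathcal S^2$. We define
$$\kappa=\mathcal R/\mathcal S^2,\qquad \kappa_+=\max(\kappa,1).$$
From now on, limits of random quantities are in probability. In particular, $Y=n^{c+o(1)}$ means that $\log Y/\log n\to c$ in probability.

## 3 Characterizing the Posterior Predictive

Fix $M>0$, and let $\mathcal Q$ be the set of continuous probability densities on $\mathbb R$ bounded by $M$. Write $\varphi_\nu$ for the $\mathcal N(0,\nu^2)$ density. We consider the likelihoods
$$\prod_{i=1}^n\big[(1-\eta)\varphi_\nu(y_i-z_i^\top a)+\eta\,q(y_i)\big],\qquad q\in\mathcal Q, \tag{6}$$
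where $\eta=n^{-b+o(1)}\in(0,1)$ and $b\ge0$. A constant $\eta$ has $b=0$. We predict the clean response $\tilde y$ at $\tilde x$. Contaminating it too would change each predictive probability by at most $\eta$.

Put $\gamma=\eta M/(1-\eta)$. Let $\ell$ denote marginal and conditional densities under (1), and let $G_I$ be the principal submatrix of $G$ on $I\subseteq[n]$.

**Lemma 1 (Contamination as Deletion).** *The posterior predictive under (6) depends on $q$ only through $t_i=q(y_i)/M$, and almost surely every $t\in[0,1]^n$ occurs. It equals*
$$P^t=\sum_{I\subseteq[n]}Q_t(I)\,\mathcal N(f_I,s_I^2),\qquad Q_t(I)\propto\frac{\prod_{i\in I}\gamma t_i}{\ell(y_I\mid y_{I^c})}, \tag{7}$$
*where $f_I=\hat f-w_I^\top G_I^{-1}(Gy)_I$ and $s_I^2=s^2+\rho\,w_I^\top G_I^{-1}w_I$.*

In particular, the family $\{P^t\}$ contains $\ell_{\rm pred}$ and grows with $\eta$.

Pessimistic updating divides the lower joint density by the upper marginal likelihood. For (6) it gives the lower predictive density $\Pi\,\ell_{\rm pred}$, where
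$$\Pi=\frac{\mathbb E_a\prod_i(1-\eta)\varphi_\nu(y_i-z_i^\top a)}{\mathbb E_a\prod_i[(1-\eta)\varphi_\nu(y_i-z_i^\top a)+\eta M]}\le1.$$
Contaminating $\tilde y$ contributes a further factor $1-\eta$. The bound $\underline\ell_{\rm pred}\le(1-\eta)\ell_{\rm pred}$ therefore holds here, and it is asymptotically tight exactly when $\Pi\to1$.

**Theorem 2 (Threshold for Pessimistic Updating).** *If $b>\kappa_+$, then $\Pi\to1$. If $0<b<\kappa_+$, then $\log(1/\Pi)=n^{1-b/\kappa_++o(1)}$.*

Since $\Pi$ decreases with $\eta$, it also vanishes for $b=0$.

The best bound valid for all the posteriors is their exact envelope $\underline P(B)=\inf_tP^t(B)$, which is generalized Bayesian updating (Walley, 1991). To describe it, define
$$r_i=\frac{(Gy)_i}{G_{ii}},\qquad \nu_i^2=\frac\rho{G_{ii}},\qquad o_i=\frac\gamma{\varphi_{\nu_i}(r_i)},\qquad p_i=\frac{o_i}{1+o_i}.$$
Here $r_i$ and $\nu_i^2$ are the leave-one-out residual and predictive variance. The number $p_i$ is the largest posterior probability that label $i$ is contaminated when all other labels are trusted. Put
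$$k=\sum_ip_i,\qquad D=\sum_ip_i|w_ir_i|,\qquad u_t=\hat f-\sum_i\frac{t_io_i}{1+t_io_i}w_ir_i.$$
As $t$ varies, $u_t$ fills an interval $U$ of length $D$.

**Theorem 3 (Leave-One-Out Form of the Credal Set).** *Let $0<b<\kappa_+$ and $h=1-b/\kappa_+$. Then $k=n^{h+o(1)}$, $D=n^{h-1/2+o(1)}$, and the midpoint of $U$ is $\hat f+o(1)$. With probability tending to one,*
$$\sup_t\,(d_{\rm TV}+d_{\rm W})\big(P^t,\mathcal N(u_t,s^2)\big)\le E_n:=\big(k^{5/4}n^{-3/4}+k^{1/2}n^{-1/2}\big)\log^3n,$$
*where $d_{\rm W}$ is the quadratic Wasserstein distance.*

The error $E_n$ is smaller than $D$ by a power of $n$, and it tends to zero when $h<3/5$. One matrix inversion thus replaces an optimization over mixtures with $2^n$ components.

### 3.1 Length of the Imprecise Highest Density Region

For $\alpha\in(0,1)$, let $L_\alpha=\inf\{|B|:\underline P(B)\ge1-\alpha\}$ be the length of the IHDR. The infimum runs over all Borel sets, including disconnected ones.

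**Theorem 4 (Threshold for the IHDR).**

1. *If $b>\kappa_+/2$, then $\sup_td_{\rm TV}(P^t,\ell_{\rm pred})\to0$ and $L_\alpha\to2\Phi^{-1}(1-\alpha/2)\,\mathcal S$.*
2. *If $0\le b<\kappa_+/2$, then $L_\alpha=n^{1/2-b/\kappa_++o(1)}$.*

The adjusted Gaussian interval in Proposition 5 of Caprio et al. therefore has the correct limiting length in the first case. In the second case, provided $\limsup\eta<\alpha$, it is too short by a power of $n$. For $\kappa_+/2<b<\kappa_+$, the pessimistic density vanishes even though all the predictives asymptotically agree.

## 4 The Upper Predictive Variance

Following Walley (1991, Appendix G), set
$$\overline V=\min_\zeta\sup_t\int(\tilde y-\zeta)^2\,P^t(d\tilde y).$$
No truncation is needed.

**Theorem 5 (Asymptotics of the Upper Variance).**

1. *If $b>\kappa_+/2$, then $\overline V\to\mathcal S^2$. If $0\le b<\kappa_+/2$, then $\overline V=n^{1-2b/\kappa_++o(1)}$.*
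2. *Suppose $\sqrt n\,\eta M\to c\in(0,\infty)$. If $\kappa\ge1$, then $\overline V\to\infty$. If $\kappa<1$, then*
$$\overline V\to\overline{\mathcal V}:=\mathcal S^2\left(1+\frac{2c^2}{\pi}\,\frac{\mathcal R\,\mathcal W}{(1-\kappa)^2}\right). \tag{8}$$
*In the latter case, put $\Delta=(\overline{\mathcal V}-\mathcal S^2)^{1/2}$. The Hausdorff distance in total variation between $\{P^t\}$ and $\{\mathcal N(\hat f+u,\mathcal S^2):|u|\le\Delta\}$ tends to zero.*

The inflation factor in (8) varies with the width. It has a pole where the baseline model is exactly calibrated.

## 5 Contamination and the Double Descent Phenomenon

We now fix $\psi_2$ and vary $\psi_1$. The limit $\lambda\downarrow0$ is taken after the proportional limit.

**Corollary 6 (Emergence of Double Descent).** *Fix $\varepsilon\in(0,\psi_2)$.*

1. *The baseline variance $\mathcal S^2$ is strictly increasing in $\psi_1$ for fixed $\nu$, and strictly decreasing under empirical Bayes.*
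2. *Fix $\nu^2>\tau^2+F^2$ and $c>0$. Then $\kappa<1$. As $\lambda\downarrow0$, we have $\overline{\mathcal V}\asymp\lambda^{-3/2}$ at $\psi_1=\psi_2$, while $\overline{\mathcal V}=O(\lambda^{-1})$ uniformly on $|\psi_1-\psi_2|\ge\varepsilon$. For small $\lambda$, the global maximum of $\overline{\mathcal V}$ therefore lies within $\varepsilon$ of $\psi_2$.*
3. *Under empirical Bayes, as $\lambda\downarrow0$, we have $\kappa\asymp\lambda^{-1/2}$ at $\psi_1=\psi_2$, while $\kappa=O(1)$ uniformly on $|\psi_1-\psi_2|\ge\varepsilon$.*

Baek et al. already observed the absence of a baseline peak under empirical Bayes. Part 3 shows that no polynomially small contamination level is safe for all $\lambda$. Given any $b$, a small enough $\lambda$ makes the IHDR at $N=n$ diverge, although the baseline variance stays below $\tau^2+F^2$.

## 6 A Barrier for Arbitrary Procedures

One might hope to tolerate constant $\eta$ by giving up posterior envelopes. This fails when the contaminating densities may depend on the weights, the inputs and the test input. In this section only, $\nu$ is fixed, $a$ is drawn from the prior (1), and $\tilde y\mid a\sim\mathcal N(z(\tilde x)^\top a,\nu^2)$. Put
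$$\mathcal S_0^2=\nu^2+\rho(\mu_1^2+\mu_*^2).$$
This is the limiting *prior* predictive variance after the constant component of the features is removed.

**Theorem 7 (No Learning Beyond $n^{-1/2}$).** *Suppose $\eta\sqrt n\to\infty$. There are densities $q_i\in\mathcal Q$, depending on $(a,x_i,\tilde x,\Theta)$, with the following property. Draw the labels conditionally independently from $(1-\eta)\varphi_\nu(\cdot-z_i^\top a)+\eta q_i$. Then every region $B=B(y,X,\Theta,\tilde x)$ with $\mathbb P(\tilde y\in B)\ge1-\alpha$ satisfies*
$$\mathbb E|B|\ge2\Phi^{-1}(1-\alpha/2)\,\mathcal S_0-o(1).$$

The proof uses the classical overlap of Huber neighborhoods (see Chen, Gao and Ren, 2018). Hanneke et al. (2022) study adversaries who know the test point in classification. The theorem does not exclude coverage at a test input drawn independently of the contamination.

## 7 Conclusion

Under label-wise contamination, the Gaussian predictive describes the robust one when $\eta$ is polynomially smaller than $n^{-\kappa_+/2}$. It fails by a power of $n$ when $\eta$ is polynomially larger. Pessimistic updating doubles the critical exponent. Double descent enters robust uncertainty through the test error and the influence of individual labels, while the baseline variance remains monotone.

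Our exponents use a linear target and Gaussian noise. Other targets, heavier tails, and the exact critical window for $\kappa\ge1$ remain open.

## Appendix A: Proofs

Constants $C$ depend only on the fixed parameters. Bounds on random quantities hold with probability tending to one. We use two standard facts (Ledoux, 2001; Vershynin, 2018).

- On any product of spheres $\mathbb S^{d-1}(\sqrt d)$, we have $\operatorname{Var}f\le C\mathbb E\|\nabla f\|^2$. An $L$-Lipschitz function is sub-Gaussian about its mean, with variance proxy $CL^2$.
- A matrix of proportional dimensions with independent, centered, $O(1)$-sub-Gaussian rows has operator norm at most $C\sqrt n$, except with exponentially small probability.

Thus $\|X\|,\|\Theta\|\le C\sqrt d$. Whenever we condition on one of these matrices, we assume its bound.

Given $\Theta$, the map $z$ is bounded and $C/\sqrt n$-Lipschitz, and $X\mapsto Z$ is $C/\sqrt n$-Lipschitz in Frobenius norm. We also have $\|G\|\le1/\lambda$, $\|GZ\|\le1/\sqrt\lambda$ and $\|Z^\top GZ\|\le1$. The identity $dG=-G(dZ\,Z^\top+Z\,dZ^\top)G$ then shows that
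$$G\text{ and }Z^\top G\text{ are }C/\sqrt n\text{-Lipschitz in }X\text{ given }\Theta,\text{ and in }\Theta\text{ given }X. \tag{9}$$
None of $G,w,r$ depends on $\nu$, so the plug-in case needs no separate treatment.

**Proof of Lemma 1.** Expand (6) according to the set $I$ of factors in which $\eta q(y_i)$ is chosen. Integrating against the prior and dividing by $(1-\eta)^n\ell(y)$ gives the weights in (7). The corresponding component is the Gaussian predictive given $y_{I^c}$.

Under (1), $y\sim\mathcal N(0,\rho G^{-1})$, and $\tilde y-w^\top y\sim\mathcal N(0,s^2)$ is independent of $y$. The vector $y_I-\mathbb E[y_I\mid y_{I^c}]$ equals $G_I^{-1}(Gy)_I$ and has covariance $\rho G_I^{-1}$. This gives $f_I$ and $s_I^2$.

The $y_i$ are almost surely distinct. To realize $t$, place narrow bumps of height $Mt_i$ at the $y_i$, and put the remaining mass elsewhere. ∎

We need three estimates for the uncontaminated model.

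**Lemma 8 (Resolvent and Prediction Weights).**

(a) *There is $\bar g_n\to(1-\delta/\psi_2)/\lambda$ such that, simultaneously for all nonempty $I$,*
$$\|G_I-\bar g_n\mathrm{Id}\|\le C\sqrt{(m/n)\log(en/m)},\qquad m=|I|.$$

(b) *We have $s^2\to\mathcal S^2$, $\max_i|\nu_i^2-\mathcal S^2|\to0$ and $\max_i|w_i|\le C\sqrt{\log n/n}$. For all $I$, $|f_I|\le C\sqrt n$ and $s_I\le C$.*

(c) *The map $\tilde x\mapsto w$ is $C/\sqrt n$-Lipschitz, and $\|\mathbb E_{\tilde x}w\|\le C/\sqrt n$.*

(d) *Uniformly in $i$, $\sqrt n\,\mathbb E_{\tilde x}|w_i-\mathbb E_{\tilde x}w_i|\to\sqrt{2\mathcal W/\pi}$.*

*Proof.* (a) Condition on $\Theta$. By exchangeability, $\mathbb EG=\bar g_n\mathrm{Id}+g_n'\mathbf 1\mathbf 1^\top$. Its eigenvalues lie in $[0,1/\lambda]$, so $|g'_n|\le1/(\lambda n)$. By (9), the quadratic form of $G$ at a fixed unit vector has variance proxy $C/n$. For each $I$, take a $1/4$-net of size at most $9^m$ of the unit vectors supported on $I$. A union bound over these nets, the at most $(en/m)^m$ sets, and $m$ proves the inequality. The case $m=1$ and (5) identify the limit of $\bar g_n$.

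(b) The claim about $\nu_i$ follows from (a). Append $\tilde x$ to the inputs with index $0$, and let $G^+$ be the resulting resolvent. It also satisfies (a). Since $s^2=\rho/G^+_{00}$ and $w_i=-G^+_{0i}/G^+_{00}$, the claims about $s^2$ and $w_i$ follow. The ridge coefficients for any subsample have norm at most $\|y\|/\sqrt\lambda\le C\sqrt n$, which bounds $f_I$. Finally, $s_I^2\le\nu^2+\rho\|z(\tilde x)\|^2$.

(c) The Lipschitz bound follows from that of $z$. Let $\bar z=\mathbb E_xz(x)$, which is a multiple of $\mathbf 1$. The second standard fact gives $\|Z-\mathbf 1\bar z^\top\|\le C$. For a unit vector $\mathbf c$, put $\mathbf v=Z^\top G\mathbf c$. Then
$$\sqrt n\,|\mathbf c^\top\mathbb E_{\tilde x}w|=\|\mathbf 1\bar z^\top\mathbf v\|\le\|Z\mathbf v\|+C\|\mathbf v\|\le C.$$

(d) Let $\Sigma=\operatorname{Cov}_xz(x)$, so that $\|\Sigma\|\le C/n$. The standard deviation of $\sqrt n\,w_i$ over $\tilde x$ is $\sqrt n\|\Sigma^{1/2}Z^\top G\mathbf e_i\|$. Given $\Theta$, these $n$ numbers are exchangeable and $C/\sqrt n$-Lipschitz in $X$, so they all agree up to $o(1)$. Their mean square tends to $\mathcal W$ by (5) and (c). Hence $n\operatorname{Var}_{\tilde x}w_i\to\mathcal W$ uniformly.

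Given $X$, the coordinates of the bounded vector $Z^\top G\mathbf e_i$ are exchangeable, so their common mean is $O(n^{-1/2})$. By (9), all entries of $Z^\top G$ are $O(\sqrt{\log n/n})$. Thus $\sqrt n\,w_i=A(\tilde x)$, where
$$A(x)=\sum_jc_j\sigma(\langle\theta_j,x\rangle/\sqrt d),\qquad \|\mathbf c\|_2\le C,\quad\|\mathbf c\|_\infty\le C\sqrt{\log n/n}.$$

It remains to prove a central limit theorem for such functions. Let $\sigma_\varepsilon$ be $\sigma$ convolved with $\varphi_\varepsilon$, and define $A_\varepsilon$ accordingly. For $d\ge4$, a coordinate of $x$ has density at most $Ce^{-u^2/8}$. The Poincaré inequality gives
$$\operatorname{Var}(A-A_\varepsilon)\le C\int(\sigma'-\sigma_\varepsilon')^2(u)\,e^{-u^2/8}\,du,$$
which tends to zero with $\varepsilon$, uniformly in $n$ and $i$. For fixed $\varepsilon$, the gradient of $A_\varepsilon$ is bounded, and its Hessian has operator norm at most $C\|\mathbf c\|_\infty/\varepsilon=o(1)$.

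Choose a smooth map $T$ with $T(\mathbf g)=\sqrt d\,\mathbf g/\|\mathbf g\|$ for $\|\mathbf g\|\ge\sqrt d/2$, and with $\|DT\|\le C$ and $\|D^2T\|\le C/\sqrt d$. For standard Gaussian $\mathbf g$, it agrees with the uniform point $\sqrt d\,\mathbf g/\|\mathbf g\|$ except with exponentially small probability. The two are always within $C\sqrt d$.

Chatterjee (2009, Theorem 2.2) shows that a smooth function $f$ of $\mathbf g$ is within total variation distance
$$2\sqrt5\,(\mathbb E\|\nabla f\|^4)^{1/4}(\mathbb E\|\nabla^2f\|_{\rm op}^4)^{1/4}\big/\operatorname{Var}f$$
of the normal law with the same mean and variance. For $f=A_\varepsilon\circ T$ and small fixed $\varepsilon$, this is $o(1)$. The variances are bounded, so the first absolute central moments also differ by $o(1)$. Letting $\varepsilon\downarrow0$ proves (d). ∎

**Lemma 9 (Leave-One-Out Residuals).** *We have $\max_ir_i^2\le(2\mathcal R+o(1))\log n$. For each fixed $u\in[0,1)$,*
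$$\#\{i:r_i^2\ge2\mathcal Ru\log n\}=n^{1-u+o(1)}.$$
*If $f$ is continuous and $|f(r)|\le Ce^{r^2/(2R')}$ for some $R'>\mathcal R$, then $n^{-1}\sum_if(r_i)\to\mathbb Ef(\sqrt{\mathcal R}\,g)$.*

*Proof.* By rotation invariance we may take $\beta=F\mathbf g/\|\mathbf g\|$, with $\mathbf g$ an independent standard Gaussian vector. Let $r'$ be the residual vector obtained by replacing $\beta$ with $F\mathbf g/\sqrt d$. Given $(X,\Theta)$, it is centered Gaussian, with covariance of bounded operator norm and variances
$$R_i=\frac{F^2\|X^\top G\mathbf e_i\|^2/d+\tau^2\|G\mathbf e_i\|^2}{G_{ii}^2}=\mathbb E[r_i^2\mid X,\Theta].$$
The signal parts of the $r_i'$ are uniformly $O(\sqrt{\log n})$, and $\sqrt d/\|\mathbf g\|=1+O_P(n^{-1/2})$. Hence $\max_i|r_i-r_i'|\to0$.

We claim that $R_i\to\mathcal R$ uniformly. In the numerator, replace the explicit factor $X$ by its Frobenius projection onto the convex set $\{\|X\|\le C\sqrt d\}$. This projection is 1-Lipschitz, commutes with row permutations, and with high probability changes nothing. By (9), the square root of the numerator is then $C/\sqrt n$-Lipschitz in $X$. Exchangeability and Lemma 8(a) give $R_i=R(\Theta)+o(1)$ uniformly, for a bounded function $R(\Theta)$.

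Since $G_{ii}\ge1/(\|z_i\|^2+\lambda)$, we have $R_i\le C(1+\|X\|^2/d)$, which is uniformly integrable. Therefore $R(\Theta)=\mathbb E[r_1^2\mid\Theta]+o(1)$. Now $r_1$ is the error, at a fresh observation, of the ridge fit to the other $n-1$ observations. So (4) proves the claim.

Let $\Gamma$ be the conditional correlation matrix of $r'$. The Schur product theorem gives $\|\Gamma^{\circ j}\|\le\|\Gamma\|\le C$ for all $j\ge1$. Expanding in Hermite polynomials, we obtain, conditionally on $(X,\Theta)$,
$$\operatorname{Var}\sum_if_i(r_i')\le C\sum_i\operatorname{Var}f_i(r'_i).$$
Gaussian tail estimates and Chebyshev's inequality now give the counts, and a union bound gives the maximum. The same variance bound gives the last assertion for compactly supported $f$.

For general $f$, choose $R''\in(\mathcal R,R')$, so that $|f(r_i)|\le Ce^{r_i'^2/(2R'')}$. The conditional expectation of this bound on $\{|r'_i|>L\}$ is uniformly small for large $L$. Markov's inequality finishes the proof. ∎

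**Lemma 10 (Number and Effect of Suspect Labels).** *We have $\sum_io_i\le n^{\kappa_+-b+o(1)}$ for $b>0$. If $0<b<\kappa_+$ and $h=1-b/\kappa_+$, then both $k$ and $\sum_ip_i|r_i|$ equal $n^{h+o(1)}$, and*
$$D=\Big(\sqrt{2\mathcal W/\pi}+o(1)\Big)\frac1{\sqrt n}\sum_ip_i|r_i|,\qquad \sum_ip_iw_ir_i\to0. \tag{10}$$

*Proof.* If $r_i^2=2\mathcal Ru\log n$, Lemma 8(b) gives, uniformly in $i$,
$$o_i=n^{\kappa u-b+o(1)},\qquad p_i=n^{\min(0,\kappa u-b)+o(1)}.$$
Partition $[0,1]$ into short intervals and apply Lemma 9. The exponent of $\sum o_i$ is at most $\max_{u\in[0,1]}(1-u+\kappa u-b)=\kappa_+-b$. For $0<b<\kappa_+$, the exponents of $k$ and $\sum p_i|r_i|$ are at most
$$\max_{u\in[0,1]}\{1-u+\min(0,\kappa u-b)\}=h.$$
The maximum is attained at $u=0$ if $\kappa\le1$, and at $u=b/\kappa$ otherwise. Counting the residuals above a level $u\in(0,1)$ near the maximizer gives the matching lower bounds.

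Now condition on the training data and $\Theta$. The vector $(p_ir_i)_i$ has norm at most $C\sqrt{k\log n}$. By Lemma 8(c), centering the $w_i$ changes $D$ and $\sum p_iw_ir_i$ by at most $C\sqrt{k\log n/n}$. Their standard deviations obey the same bound. This bound is both $o(1)$ and $o(n^{-1/2}\sum p_i|r_i|)$. Lemma 8(d) gives (10). ∎

**Proof of Theorem 3.** The midpoint of $U$ is $\hat f-\frac12\sum p_iw_ir_i$, so the first assertions follow from Lemma 10. All bounds below are uniform in $t$.

*Step 1: comparison with independent deletion.* The unnormalized weight of $I$ in (7) is $e^{H(I)}\prod_{i\in I}t_io_i$, where
$$H(I)=-\frac12\log\frac{\det G_I}{\prod_{i\in I}G_{ii}}+\frac1{2\rho}(Gy)_I^\top\big(G_I^{-1}-\operatorname{diag}(G_I)^{-1}\big)(Gy)_I.$$
Put $m_*=n/\sqrt{\log n}$. For $m=|I|\le m_*$, Lemmas 8(a) and 9 give
$$|H(I)|\le Cm\log n\,\sqrt{(m/n)\log(en/m)}=o(m\log n). \tag{11}$$
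Let $Q_t^0$ include each $i$ independently with probability $t_io_i/(1+t_io_i)\le p_i$. Then $Q_t\propto e^HQ_t^0$.

*Step 2: very large sets.* We have $\ell(y_{I^c})\le e^{Cn}$, because its covariance dominates $\nu^2\mathrm{Id}$. We have $\ell(y)\ge e^{-Cn}$, by Hadamard's inequality and $\|y\|^2\le Cn$. For any $b>0$, the sets with $|I|>m_*$ therefore have total weight at most
$$2^ne^{Cn}\gamma^{m_*}\le e^{-n}. \tag{12}$$
The empty set has weight one, so this also bounds their $Q_t$-probability.

*Step 3: intermediate sets.* We have $Q_t^0(|I|=m)\le(ek/m)^m$. For $9k<m\le m_*$, we claim that
$$|H(I)|\le\frac m2\log\frac m{ek}.$$
If $m\le n^{(1+h)/2}$, then (11) is $o(m)$, and the logarithm exceeds one. Otherwise the logarithm is of order $\log n$, and (11) again suffices. Consequently
$$\mathbb E_{Q_t^0}\big[e^H;\,9k<|I|\le m_*\big]\le\sum_{m>9k}e^{-m/2}\le e^{-4k}.$$
On $\{|I|\le9k\}$ we have $|H|\le H_*:=k^{3/2}n^{-1/2}\log^2n=o(k)$. This event has $Q_t^0$-probability at least $1/2$, so $\mathbb E_{Q_t^0}e^H\ge e^{-H_*}/2$. Together with (12), this yields
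$$Q_t(|I|>9k)\le e^{-3k},\qquad Q_t\le2e^{2H_*}Q_t^0\ \text{ on }\{|I|\le9k\}. \tag{13}$$

*Step 4: concentration of the prediction.* Put $Y(I)=\sum_{i\in I}w_ir_i$. Its summands are bounded by $K=C\log n/\sqrt n$. Under $Q_t^0$, it has mean $\hat f-u_t$ and variance at most $kK^2$. For $0<\zeta\le1$, Bernstein's inequality gives
$$Q_t^0\big(|\hat f-Y-u_t|>\zeta kK\big)\le2e^{-\zeta^2k/4}.$$
Take $\zeta^2=8(H_*+\log^2n)/k=o(1)$. By (13), outside an event of $Q_t$-probability at most $e^{-\log^2n}$, we have $|I|\le9k$ and $|\hat f-Y-u_t|\le\zeta kK=o(E_n)$. For such $I$, Lemmas 1, 8 and 9 also give
$$|f_I-(\hat f-Y(I))|\le CkK\sqrt{k\log n/n}=o(E_n),\qquad s_I^2-s^2\le Ck\log n/n=o(E_n).$$
These components are within $o(E_n)$ of $\mathcal N(u_t,s^2)$ in both distances. The remaining components contribute negligibly, because their means and variances are polynomially bounded. ∎

**Proof of Theorem 2.** The number $1/\Pi$ is the total unnormalized weight in (7) at $t=\mathbf 1$. The bounds (11) and (12) hold for every $b>0$. If $b>\kappa_+$, they and Lemma 10 give
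$$0\le1/\Pi-1\le e^{-n}+\sum_{m\ge1}\big(n^{\kappa_+-b+o(1)}\big)^m\to0.$$
If $0<b<\kappa_+$, then Step 3 above gives
$$\log(1/\Pi)=\sum_i\log(1+o_i)+O(H_*+1).$$
Since $o_i\le n^C$, we have $p_i\le\log(1+o_i)\le Cp_i\log n$. The result follows from $k=n^{h+o(1)}$ and $H_*=o(k)$. ∎

**Proof of Theorem 4.** For part 1, monotonicity in $\eta$ lets us assume $\kappa_+/2<b<\kappa_+$. Then $h<1/2$, so $D\to0$ and $E_n\to0$. Theorem 3 gives the convergence in total variation. The limit of $L_\alpha$ follows because the smallest Gaussian region of a given mass is a centered interval.

Now let $0<b<\kappa_+/2$, so that $D\to\infty$. By Theorem 3 and Chebyshev's inequality, enlarging $U$ by $C(1+E_n)$ gives a set of lower probability at least $1-\alpha$. Hence $L_\alpha\le(1+o(1))D$.

The lower bound needs a further argument, since $E_n$ may diverge and $B$ may be disconnected. We find a large subfamily of predictives that are Gaussian up to $o(1)$. The argument uses a covariance-splitting idea of Bauerschmidt and Bodineau (2019).

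Fix $\varepsilon>0$ so small that $1+E_n=o(n^{-\varepsilon}D)$. Let $J$ consist of the $\lceil n^{1-\varepsilon}\rceil$ indices with the largest $p_i|w_ir_i|$. Restrict $t$ to vanish outside $J$ and to lie in $[n^{-L},1]$ on $J$, where the constant $L$ is chosen so that $n^{-L}\max_io_i\le n^{-2}$. On this connected set, $u_t$ covers an interval of length at least $n^{-\varepsilon}D-o(1)$. The mean of $P^t$ is continuous in $t$ and lies within $E_n$ of $u_t$. These means therefore cover an interval $U'$ of length at least $n^{-\varepsilon}D/2$.

Under (1), the vector $(\tilde y,y_J)$ given $y_{J^c}$ is Gaussian. Call its mean $\mathbf m$. By Lemma 8(a) applied to $G^+$, its covariance can be written as
$$\rho\,(G^+_{\{0\}\cup J})^{-1}=s_*^2\,\mathrm{Id}+\Sigma_J,\qquad s_*\to\mathcal S,\quad0\prec\Sigma_J\preceq n^{-\varepsilon/3}\mathrm{Id}.$$
Let $\mathbf v\in\mathbb R^{\{0\}\cup J}$ have density proportional to
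$$e^{-\mathbf v^\top\Sigma_J^{-1}\mathbf v/2}\prod_{i\in J}\big[\varphi_{s_*}(y_i-\mathbf m_i-\mathbf v_i)+\gamma t_i\big]. \tag{14}$$
Expanding the product and comparing with (7) shows that $P^t$ is the law of $\mathbf m_0+\mathbf v_0+s_*g$, with $g$ independent of $\mathbf v$.

On $J$ we have $\gamma t_i\ge n^{-C}$. Direct differentiation then gives, for all real $u$,
$$\frac{d^2}{du^2}\log\big(\varphi_{s_*}(u)+\gamma t_i\big)\le\frac{u^2}{s_*^4}\min\Big(1,\frac{\varphi_{s_*}(u)}{\gamma t_i}\Big)\le C\log n.$$
The negative logarithm of (14) thus has Hessian at least $(n^{\varepsilon/3}-C\log n)\mathrm{Id}$. By the Brascamp–Lieb (1976) inequality, $\operatorname{Var}\mathbf v_0\le(n^{\varepsilon/3}-C\log n)^{-1}\to0$.

Each restricted $P^t$ is therefore, uniformly in $t$, within $o(1)$ in total variation of the normal law with the same mean and variance $s_*^2$. If $\underline P(B)\ge1-\alpha$, then
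$$|B|\ge\int_{U'}\mathcal N(u,s_*^2)(B)\,du\ge(1-\alpha-o(1))\,n^{-\varepsilon}D/2.$$
Since $\varepsilon$ is arbitrarily small, part 2 follows for $b>0$.

For $b=0$, monotonicity in $\eta$ gives $L_\alpha\ge n^{1/2-o(1)}$, and Lemma 8(b) gives $L_\alpha\le C\sqrt n$. ∎

**Proof of Theorem 5.** The square root of a second moment about $\zeta$ is 1-Lipschitz for $d_{\rm W}$. Also, $\min_\zeta\max_{u\in U}(u-\zeta)^2=D^2/4$. For $0<b<\kappa_+$, Theorem 3 therefore gives
$$\big|\overline V^{1/2}-(s^2+D^2/4)^{1/2}\big|\le E_n. \tag{15}$$
This proves part 1 in that range. The remaining values of $b$ follow from monotonicity in $\eta$ and the bounds $s^2\le\overline V\le Cn$.

In part 2 we have $b=1/2$, so part 1 covers $\kappa>1$. If $\kappa\le1$, then $h=1/2$ and $E_n\to0$. Uniformly over bounded $r_i$,
$$\sqrt n\,p_i=\frac{\sqrt n\,\gamma}{\varphi_{\nu_i}(r_i)+\gamma}=\frac c{\varphi_{\mathcal S}(r_i)}+o(1).$$
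If $\kappa<1$, then also $\sqrt n\,p_i|r_i|\le Ce^{r_i^2/(2R')}$ for any fixed $R'\in(\mathcal R,\mathcal S^2)$. Lemma 9 and truncation give
$$\frac1{\sqrt n}\sum_ip_i|r_i|\to\frac{c\,\mathcal S}{\sqrt{\mathcal R}}\int|r|\,e^{-(1-\kappa)r^2/(2\mathcal R)}\,dr=\frac{2c\,\mathcal S\sqrt{\mathcal R}}{1-\kappa}.$$
By (10), $D/2\to c\,\mathcal S\sqrt{2\mathcal R\mathcal W/\pi}/(1-\kappa)=\Delta$. Now (15) gives (8), and Theorem 3 gives the convergence of the family.

If $\kappa=1$, the same calculation with compactly supported cutoffs gives arbitrarily large lower bounds, since $\int|r|\,dr=\infty$. Hence $D\to\infty$ and $\overline V\to\infty$. ∎

**Proof of Corollary 6.** In the first equation of (2), the left side increases with $v$. On the admissible range, the right side decreases with $v$ and increases with $\psi_1$. Hence $v$, $\omega$ and $\delta$ are continuous and strictly increasing in $\psi_1$. This proves part 1 for fixed $\nu$. Under empirical Bayes, (4) gives $\mathcal S^2=\tau^2+F^2(1-\omega)$, which is strictly decreasing.

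By (3),
$$\tau^2(1+\mathcal W)\le\mathcal R\le(\tau^2+F^2)(1+\mathcal W),\qquad1+\mathcal W\le\mathcal S^2/\nu^2.$$
In part 2, therefore, $\kappa\le(\tau^2+F^2)/\nu^2<1$ and $\overline{\mathcal V}\asymp\mathcal S^2(1+\mathcal W)^2$. In part 3, $\kappa\asymp1+\mathcal W$. Both comparisons are uniform in $\psi_1$ and $\lambda$.

We use $\mu_*^2v\le\delta\le(\mu_*^2+\mu_1^2)v$ and distinguish three cases as $\lambda\downarrow0$.

- If $\psi_1\le\psi_2-\varepsilon$, then $\psi_2-\delta\ge\varepsilon$. So $\mathcal S^2/\nu^2$ and $\mathcal W$ are bounded.
- If $\psi_1\ge\psi_2+\varepsilon$, then $1-\delta/\psi_1$ is bounded below, so (2) gives $\psi_2-\delta\asymp\lambda$ and $v\asymp1$. Thus $\mathcal S^2/\nu^2\asymp\lambda^{-1}$. Since $\Lambda\ge\mu_*^2v(1-\delta/\psi_1)$, the quantity $\mathcal W$ is bounded.
- If $\psi_1=\psi_2$, then $(\psi_2-\delta)^2=\lambda v\psi_2\asymp\lambda$ and $0<\Lambda<\psi_2-\delta$. Thus $\mathcal S^2/\nu^2\asymp1+\mathcal W\asymp\lambda^{-1/2}$.

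Parts 2 and 3 follow. ∎

**Proof of Theorem 7.** Let $\mathbf v$ be the unit vector along the projection of $z(\tilde x)$ onto $\mathbf 1^\perp$. If that projection vanishes, take any fixed unit vector in $\mathbf 1^\perp$. By the law of large numbers, $(z(\tilde x)^\top\mathbf v)^2\to\mu_1^2+\mu_*^2$.

Write $a=a'+\zeta\mathbf v$ with $a'\perp\mathbf v$. Then $\zeta\sim\mathcal N(0,\rho)$ is independent of $(a',X,\Theta,\tilde x)$. Put $d_i=\zeta z_i^\top\mathbf v$. Given $(\Theta,\tilde x)$, the variable $z_i^\top\mathbf v$ is centered because $\bar z\perp\mathbf v$, and it has variance proxy $C/n$. Thus $\mathbb E[d_i^4\mid\Theta,\tilde x]\le C/n^2$.

Choose a centered Gaussian density $q_0\le M/2$ with variance greater than $\nu^2$. There is $C_0\ge1$ such that
$$|\varphi_\nu(u)-\varphi_\nu(u-u')|\le C_0|u'|\,q_0(u)\qquad\text{for all }u\text{ and all }|u'|\le1.$$
With $u=y-z_i^\top a'$, define
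$$q_i(y)=q_0(u)+\mathbf 1\{C_0|d_i|\le\eta\}\,\frac{1-\eta}\eta\big(\varphi_\nu(u)-\varphi_\nu(u-d_i)\big).$$
This function integrates to one and lies between $0$ and $2q_0(u)$. So it belongs to $\mathcal Q$.

Compare the resulting experiment with a reference experiment in which label $i$ has density $(1-\eta)\varphi_\nu(u)+\eta q_0(u)$. The two label densities coincide when $C_0|d_i|\le\eta$. Otherwise, by convexity, their Kullback–Leibler divergence is at most $d_i^2/(2\nu^2)\le Cd_i^4/\eta^2$. Given $(\Theta,\tilde x)$, the expected total divergence is at most $C/(n\eta^2)\to0$. By Pinsker's inequality, the two joint laws are within $o(1)$ in total variation.

In the reference experiment, the labels do not involve $\zeta$. Given $(y,X,\Theta,\tilde x,a')$, the response $\tilde y$ is then normal with variance $\mathcal S_0^2+o(1)$. Its conditional probability of lying in $B$ is at most $2\Phi(|B|/(2\mathcal S_0))-1+o(1)$. This is a bounded function of the data, so its expectation changes by $o(1)$ when we return to the contaminated experiment. By concavity,
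$$1-\alpha\le2\Phi\big(\mathbb E|B|/(2\mathcal S_0)\big)-1+o(1),$$
which is the claim. ∎
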